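# A Short Proof of the Price of Anarchy Bound for Competitive Multi-Item Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider vendors who each post prices for at most $m$ items, facing a single buyer with a non-negative, non-decreasing, submodular valuation. Lev, Oren, Boutilier and Rosenschein bounded the price of anarchy of pure Nash equilibria in this game by $H_m+1$, where $H_m$ is the $m$-th harmonic number, by way of an auxiliary discrete game.

We give a short direct proof, based on one induction in which a vendor charges the same price for all of his items. It holds for every tie-breaking rule of the buyer and improves the bound to $H_m$. This exactly matches the known lower bound, which uses a buyer who breaks ties toward larger bundles.

Finally, we show by example that equilibria need not carry over to the discrete game, so the direct proof also closes a gap in the original argument.

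## 1 Introduction

Picture a customer filling a basket from several online shops, each stocking several products. A shop may prefer to keep some of its products out of reach, since offering them cheaply would lower what it can charge for the others. Welfare is lost as a result, and we would like to know how much.

Lev, Oren, Boutilier and Rosenschein [7] posed this question for a buyer whose valuation is non-negative, non-decreasing, submodular and known to the vendors. Their main welfare theorem states that if no vendor owns more than $m$ items, then the optimal welfare is at most $H_m+1$ times that of any pure Nash equilibrium. They also give a game in which the ratio is $H_m$.

Their proof has three stages. It first transfers equilibria to a discrete game in which vendors choose only what to offer. It then bounds the value of each vendor's inventory by averaging over its subsets and reordering its items. Finally, it combines the vendors' bounds using submodularity.

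**Contributions.** We replace the first two stages with a single induction (Lemma 4.1). The idea is that a vendor who cannot earn more than $r$ must sell fewer than $j$ items whenever he prices all of them above $r/j$. It follows that giving the buyer $j$ of this vendor's items for free is worth at most $rH_j$ to her. The lemma needs no assumption on the valuation or on tie-breaking, and no description of equilibrium prices.

Summing over the vendors proves the theorem of [7], under the same assumptions on the valuation, with $H_m$ in place of $H_m+1$ (Theorem 5.1). Lemma 4.1 and this summation are the entire proof. The known lower bound, which we include for completeness, shows that $H_m$ cannot be improved (Theorem 5.2).

We then revisit the discrete game, and exhibit an equilibrium that does not transfer to it (Proposition 6.1). The other conclusion that [7] draws from the transfer, that pure equilibria may fail to exist, remains true, and we verify it directly (Proposition 6.2).

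## 2 Previous Work

The pricing game originates with Babaioff, Nisan and Paes Leme [1]. For submodular valuations, they show that pure equilibria are efficient when each vendor owns one item. They also bound the price of anarchy by $H_n$ when one vendor owns all $n$ items, and give a logarithmic lower bound for that case. Theorem 5.1 contains both of their upper bounds.

The closest work is that of Lev et al. [7], who treat several vendors with several items each. Our summation over vendors is their Lemma 5.4, and our lower bound is the construction of [1, 7]. We cite [7] using the numbering of its August 2014 arXiv version.

Babaioff, Paes Leme and Sivan [2] study best-response dynamics on a grid of prices. For identical items they obtain logarithmic welfare guarantees, and give an instance with no pure equilibrium, which we reuse. Variants with a budget [4] and with several buyers [5] have also been studied.

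Charging one price for everything is a standard device in single-vendor revenue maximization. Guruswami et al. [6] use it for unit-demand and single-minded buyers. Balcan, Blum and Mansour [3] show that, with unlimited supply, a random single price earns a logarithmic fraction of the welfare for general valuations. Lemma 4.1 is a discrete form of their idea, applied to one vendor while his competitors' prices stay fixed. Our contribution is the observation that this deviation alone gives the equilibrium bound, with the exact constant. We use no result from these papers without proof.

## 3 Preliminaries — The Vendor Competition Game

There are $k$ vendors. Vendor $i$ owns a set $A_i$ of $n_i\ge1$ items, and these sets are disjoint. Write $A^*=\bigcup_i A_i$ and $m=\max_i n_i$. Each vendor chooses non-negative prices for his items, which together form a vector $\mathbf p$. We write $p(T)=\sum_{a\in T}p(a)$, and $H_j=1+\frac12+\dots+\frac1j$ with $H_0=0$.

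**The buyer.** The buyer's valuation $v:2^{A^*}\to\mathbb R_+$ is non-decreasing and submodular, the latter meaning that
$$v(Y)+v(Z)\ge v(Y\cup Z)+v(Y\cap Z)\qquad\text{for all }Y,Z\subseteq A^*.$$
Her utility for a bundle $T$ is $u_b(T,\mathbf p)=v(T)-p(T)$. She purchases a utility-maximizing bundle $X(\mathbf p)$, breaking ties by an arbitrary fixed rule. She is *maximal* if no proper superset of $X(\mathbf p)$ ever maximizes her utility as well. We assume maximality only where we say so.

**Vendor payoffs.** Vendor $i$ receives the revenue $p(X(\mathbf p)\cap A_i)$. This defines a *vendor competition (VC) game*. A price vector is a *pure Nash equilibrium* if no vendor can raise his revenue by changing only his own prices.

**The objective.** The welfare of $\mathbf p$ is $v(X(\mathbf p))$, and the optimal welfare is $v(A^*)$. Let $\mathcal G_m$ be the class of VC games with $\max_i n_i=m$ and $v(A^*)>0$ that have a pure Nash equilibrium. Its *price of anarchy* is the supremum, over these games, of the ratio of $v(A^*)$ to the welfare of the worst pure equilibrium. Its *price of stability* uses the best pure equilibrium instead.

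## 4 A Uniform-Price Deviation

The following lemma bounds what the buyer would gain if one vendor gave his items away. Its proof uses neither monotonicity nor submodularity.

**Lemma 4.1.** *Fix a price vector $\mathbf p$ and a vendor $i$, and let $u$ be the buyer's maximum utility at $\mathbf p$. Suppose that vendor $i$ cannot earn more than $r$ while the other vendors keep their prices. Then every bundle $T$ satisfies*
$$v(T)-p(T\setminus A_i)\;\le\;u+r\,H_{|T\cap A_i|}.$$

*Proof.* Write $w(T)=v(T)-p(T\setminus A_i)$. It suffices to fix any $\rho>r$ and prove that $w(T)\le u+\rho H_j$, where $j=|T\cap A_i|$. We use induction on $j$. If $j=0$, then $w(T)=u_b(T,\mathbf p)\le u$.

If $j\ge1$, let vendor $i$ price each of his items at $\rho/j$. The buyer then purchases some bundle $T'$, containing $\ell$ of his items. He earns $\ell\rho/j\le r<\rho$, so $\ell<j$. Since she likes $T'$ at least as much as $T$ at these prices,
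$$w(T)\;\le\;w(T')+(j-\ell)\frac{\rho}{j}\;\le\;u+\rho H_\ell+(j-\ell)\frac{\rho}{j}\;\le\;u+\rho H_j .$$
The second inequality is the induction hypothesis. The third holds because $H_j-H_\ell$ is a sum of $j-\ell$ terms, each at least $1/j$. ∎

## 5 Equilibrium Analysis

### 5.1 How much welfare can be lost?

**Theorem 5.1.** *In a VC game with a non-negative, non-decreasing, submodular valuation and any tie-breaking rule, every pure Nash equilibrium $\mathbf p$ satisfies*
$$v(A^*)\le H_m\cdot v(X(\mathbf p)).$$
*Thus the price of anarchy of $\mathcal G_m$ is at most $H_m$.*

*Proof.* Let $S=X(\mathbf p)$, and let $r_i=p(S\cap A_i)$ be the revenue of vendor $i$. At equilibrium, Lemma 4.1 applies with $r=r_i$. Taking $T=S\cup A_i$ gives
$$v(S\cup A_i)-p(S)+r_i\;\le\;v(S)-p(S)+r_iH_{n_i},$$
and hence $v(S\cup A_i)-v(S)\le(H_m-1)\,r_i$.

Now add $A_1,\dots,A_k$ to $S$ one at a time. By submodularity, adding $A_i$ raises the value by at most $v(S\cup A_i)-v(S)$. Therefore
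$$v(A^*)-v(S)\;\le\;\sum_{i=1}^k(H_m-1)\,r_i\;=\;(H_m-1)\,p(S)\;\le\;(H_m-1)\,v(S),$$
where the last step uses $v(S)-p(S)\ge v(\emptyset)\ge0$. ∎

*Remark.* Suppose only that no vendor can earn more than $\alpha\ge1$ times his current revenue by deviating. Taking $r=\alpha r_i$ in the same proof gives $v(A^*)\le\alpha H_m\,v(S)$.

### 5.2 Is the bound tight?

The construction of [1, 7] shows that it is.

**Theorem 5.2.** *For all $k,m\ge1$, there is a $k$-vendor game in $\mathcal G_m$, with a maximal buyer, that has a pure Nash equilibrium of welfare $v(A^*)/H_m$. Both the price of anarchy and the price of stability of $\mathcal G_m$ equal $H_m$.*

*Proof.* Give each vendor $m$ items, and let the buyer be maximal. Fix $\delta\ge0$ and set $v(T)=\sum_i h(|T\cap A_i|)$, where $h(0)=0$ and $h(j)=H_j+\delta$ for $j\ge1$. The increments of $h$ are positive and decreasing, so $v$ is non-decreasing and submodular.

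A purchased item never costs more than the value it adds to the rest of the bundle. So, at any prices, a vendor who sells one item earns at most $1+\delta$, and a vendor who sells $j\ge2$ items earns at most $j\cdot\frac1j=1$.

Let each vendor price one item at $1+\delta$ and the others above $v(A^*)$. The maximal buyer takes one item from each vendor, and each earns $1+\delta$. This is therefore an equilibrium, and its welfare ratio is $(H_m+\delta)/(1+\delta)$. Taking $\delta=0$ proves the first claim.

If $\delta>0$, a vendor can always earn more than $1$ by offering just one item at $1+\delta/2$. Hence every pure equilibrium sells exactly one item per vendor, and has the same ratio. Letting $\delta\to0$ and applying Theorem 5.1 proves the second claim. ∎

## 6 The Discrete Game Revisited

Nothing in this section is needed for the proofs above. It explains why our argument has to work with the prices themselves.

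In the discrete game of [7], each vendor chooses which of his items to offer. If $S$ is the set of all offered items, each $a\in S$ is priced at $v(S)-v(S\setminus\{a\})$, and every other item is priced above $v(A^*)$. By submodularity, $S$ then maximizes the buyer's utility, so a maximal buyer purchases exactly $S$.

Theorem 4.3 of [7] asserts that, for a maximal buyer, the bundle sold in any pure equilibrium of the VC game is also sold in some pure equilibrium of the discrete game. Its proof assumes that unsold items can be made prohibitively expensive without loss of generality. However, an unsold item may be what restrains a competitor.

**Proposition 6.1.** *There is a VC game with a maximal buyer and a pure Nash equilibrium whose bundle is not sold in any pure equilibrium of the discrete game.*

*Proof.* Let $A_1=\{a,a'\}$ and $A_2=\{b,c\}$, where
$$a=\{1,2,3\},\qquad a'=\{2,3,4\},\qquad b=\{1,\dots,6\},\qquad c=\{5,\dots,8\}.$$
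The value of a bundle is the size of its union, which is non-decreasing and submodular. The buyer breaks ties in favor of the most items, so she is maximal.

Set $p(a)=p(a')=1$ and $p(b)=p(c)=4$. The buyer's maximum utility is $2$, and she purchases $\{a,a',c\}$. The vendors earn $2$ and $4$, respectively.

Suppose vendor 1 deviates. The buyer can still get utility $2$ from $\{b\}$. If her bundle contains $b$, then $a$ and $a'$ add no value, and he earns nothing. Otherwise her utility is at most $4$ minus his revenue, so he earns at most $2$.

Suppose vendor 2 deviates. The buyer can still get utility $2$ from $\{a\}$. If he sells only $c$, he earns at most $v(\{c\})=4$. If he sells only $b$, her bundle is worth $6$, so he again earns at most $4$. If he sells both, then $c$ adds value $2$ to the rest of her bundle, and $b$ can be replaced by $a$ and $a'$ at a cost of at most $2$. So each of his prices is at most $2$. Hence $\mathbf p$ is an equilibrium.

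In the discrete game, $\{a,a',c\}$ is sold only when exactly these items are offered. Vendor 1 then earns $1+1=2$, whereas withdrawing $a'$ would earn him $3$. ∎

The non-existence of pure equilibria is also derived from this transfer in [7]. It can instead be checked directly on an instance from [2, Example 3.1], here with real prices.

**Proposition 6.2.** *Let two vendors each own two of four identical items, with successive marginal values $5,5,3,1$. Under any tie-breaking rule, this game has no pure Nash equilibrium.*

*Proof.* The buyer never leaves an item that is cheaper than one she takes. Consequently, if both of a vendor's prices are at least $3$, his rival can sell both items at any common price below $3$, and so earn arbitrarily close to $6$.

Suppose there is an equilibrium. Each vendor can sell a single item at any price below $3$, so each earns at least $3$. If all four items were sold, each would cost at most $1$, which is too little. Hence some vendor, say vendor 2, sells exactly one item. Its price is at least $3$, and his other item is no cheaper.

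Vendor 1 therefore earns at least $6$, which requires selling both of his items. Three items are thus sold, each for at most $3$. So both of vendor 1's prices equal $3$, and vendor 2 earns at most $3$, although he could earn close to $6$. This is a contradiction. ∎

## 7 Conclusions and Future Work

For a single buyer with a non-negative, non-decreasing, submodular valuation, the pure price of anarchy of the VC game is exactly $H_m$. The upper bound uses only the fact that no vendor gains by switching to a uniform price, and it invokes submodularity once.

Since pure equilibria may not exist, mixed equilibria are a natural next target. Our proof does not extend to them as it stands. Lemma 4.1 converts a revenue bound into a bound on the number of items sold, and when competitors randomize, this bound holds only in expectation.
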